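# Path following for long platoons of unicycle type vehicles with target points: a cube-root law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article deals with a platoon of unicycles in which the target point of each vehicle follows a marker on the preceding one. Vehicle $i$ carries its target point at a distance $d_i$ ahead of its axle, and its marker at the same distance behind. We study the nonlinear kinematic model, started in line and with zero tracking errors. If the headings of the road span less than $\pi$, the $n$-th vehicle stays within $C(d_1^3+\dots+d_n^3)^{1/3}$ of the road. The constant $C$ is explicit, and depends only on this span and on the total absolute curvature. For identical vehicles on a smooth road whose ends are straight and not opposite in direction, the rescaled tracks converge to a Painlevé II curve. This shows that the exponent $1/3$ is optimal. Finally, on a smooth road with straight ends and $d\int\kappa^2<4$, identical vehicles all move forward, and their steering dies out along the platoon if and only if the Zakharov–Shabat system of the road has no eigenvalue.

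## 1 Introduction

A vehicle guided by a camera is commonly steered through a target point, located at a distance $d$ in front of it. In [1], Laghrouche, Chitour, Harmouche and Ahmed bring the target point of one unicycle onto a path of curvature at most $\kappa_{max}$, under the hypothesis

**(H1)** $\quad d\kappa_{max}<1.$

A car type vehicle is treated in [2]. In a platoon, each vehicle generates the reference of the next one. Even if every target point tracks perfectly, two questions remain. How far from the road does the $n$-th vehicle go? Does the steering caused by a bend fade along the platoon?

In [3], velocity and curvature constraints are propagated through a formation of unicycles. In [4], the look-ahead point is modified to compensate corner cutting. In [5, 6], the propagation of lateral errors is analysed on linear error models.

Corner cutting also has a geometric remedy. Let the point to be followed be a marker at a distance $b$ behind the axle. If the target point runs steadily on a circle of radius $r$, the marker runs on a circle of radius $\sqrt{r^2-d^2+b^2}$. The radius is therefore preserved only for $b=d$, and we call such a platoon *balanced*. Its kinematics is that of a train with equal-length kingpin hitches. In [7], the off-tracking of one such trailer is bounded at transitions between lines and arcs, and [8] treats many trailers. Adding up the deviations of successive trailers gives a bound proportional to $n$. We know of no earlier sublinear bound for the nonlinear model.

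In this paper, we answer both questions for balanced platoons with zero tracking errors.

- Theorem 1 bounds the deviation of the whole platoon, on any road, in terms of the distance that a single long vehicle saves by cutting corners. It gives a bound of order $(\sum d_i^3)^{1/3}$ for roads of finite total curvature whose headings span less than $\pi$.
- Theorem 2 gives the limiting shape of the tracks on smooth roads whose ends are straight and not opposite in direction. It shows that this order is attained.
- Theorem 3 gives a necessary and sufficient condition for the steering to fade. It concerns identical vehicles on smooth roads with straight ends, under a condition (H2) which ensures forward motion.

Theorems 1 and 2 do not need (H2), but without it a vehicle may have to reverse.

The difficulty is the absence of damping. The linearized transfer from one marker to the next is the all-pass function $(1-d\lambda)/(1+d\lambda)$, so nonlinear effects can accumulate. Indeed, the linear model gives the wrong answer to the second question on some arbitrarily gentle roads (Section 3).

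Our starting point is known in geometry. The motion of one vehicle is described by a linear system [9]. The tracks of its target point and of its marker are related by a Darboux transformation of this system [10], and the resulting chain is a semi-discrete modified KdV equation [11]. Lemmas 1 and 2 are versions of facts from this theory, and (10) is an instance of Sym's formula [12]. The exponent $1/3$ and Painlevé II are familiar from the long-time behaviour of the modified KdV equation [13]. Self-similar curves of that equation are studied in [14], and we identify our limit by the method of [15].

Our contribution is an estimate valid for every $n$ and for arbitrary lengths, with no smallness or spectral assumption. It comes from two vector functions which remain bounded by $1$ in a half-plane along the whole platoon. The same bounds yield the two asymptotic theorems, without any genericity assumption on the spectrum.

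## 2 Platoon model and reference trajectory

Let $e(\theta)=(\cos\theta,\sin\theta)^T$, and let $J$ be the rotation by $\pi/2$. A *road* is a curve $\Gamma_0:\mathbb R\to\mathbb R^2$ with $\Gamma_0(0)=0$ and $\Gamma_0'=e(\theta_0)$, where $\theta_0$ is continuous and vanishes for $s\le0$. We call it a *maneuver* if $\theta_0$ is $C^2$ and $\kappa_0=\theta_0'$ vanishes outside some interval $[0,\ell]$. Its net turning is then $\Theta=\theta_0(\ell)$. Self-intersections are allowed. When $\theta_0$ is $C^1$, we put
$$K=\int|\kappa_0|\,ds,\qquad E=\int\kappa_0^2\,ds .$$

Vehicle $i$ has axle midpoint $c_i$, heading $\psi_i$, target point $p_i$ and marker $m_i$:
$$\dot c_i=V_i\,e(\psi_i),\qquad \dot\psi_i=\Omega_i,\qquad p_i=c_i+d_ie(\psi_i),\qquad m_i=c_i-d_ie(\psi_i).$$
The point $m_0$ travels along the road. For a gain $\mu>0$, the usual look-ahead feedback is
$$w_i=\dot m_{i-1}-\mu(p_i-m_{i-1}),\qquad V_i=w_i\cdot e(\psi_i),\qquad \Omega_i=w_i\cdot Je(\psi_i)/d_i .$$
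It gives $\dot p_i=w_i$, so every error $p_i-m_{i-1}$ decays like $e^{-\mu t}$. We study the motion that remains when these errors are zero.

We use the arclength $s$ of the road as time, and assume $\psi_i=0$ for $s\le0$. Let $\Gamma_i(s)$ be the position of $m_i$. If $\Gamma_{i-1}'=e(\theta_{i-1})$ and $\alpha_i:=\theta_{i-1}-\psi_i$, then
$$V_i=\cos\alpha_i,\qquad \psi_i'=\frac{\sin\alpha_i}{d_i},\qquad \Gamma_i=\Gamma_{i-1}-2d_ie(\psi_i). \tag{1}$$
Hence $\Gamma_i'=e(\theta_i)$ with $\theta_i=\psi_i-\alpha_i$. All markers thus have unit speed, and the motion exists for all $s$ and $i$. When $V_i>0$, the steering (the curvature of the axle's path) is $v_i=\tan\alpha_i/d_i$.

The first lemma shows that all vehicles move forward under the hypothesis

**(H2)** $\quad d_iE<4$ for all $i$.

**Lemma 1.** *For a maneuver, put $\kappa_i=\theta_i'$. Then, for all $n$ and $s\ge0$,*
$$\int_0^s\kappa_n^2+\sum_{i=1}^n\frac4{d_i}\bigl(1-\cos\alpha_i(s)\bigr)=\int_0^s\kappa_0^2 . \tag{2}$$
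*In particular, (H2) implies $V_i\ge1-d_iE/4>0$ and $|\alpha_i|<\pi/2$.*

**Proof of Lemma 1.** We have $\kappa_{i-1}=\psi_i'+\alpha_i'$ and $\kappa_i=\psi_i'-\alpha_i'$. Therefore $\kappa_{i-1}^2-\kappa_i^2=4\alpha_i'\sin\alpha_i/d_i$. Integrate and sum over $i$. ∎

### 2.1 The associated linear system

For $w\in\mathbb R^2$ and $\theta\in\mathbb R$, set
$$[w]=\begin{pmatrix}w_1&w_2\\ w_2&-w_1\end{pmatrix},\qquad u(\theta)=e(\theta/2),\qquad u_0=u(0),\qquad \sigma=[e(0)].$$
The matrix $[e(\theta)]$ is the reflection which fixes $u(\theta)$. We will use the identities
$$J[w]=[Jw]=-[w]J,\qquad [e(\theta)]\,[e(\psi)]=e^{(\theta-\psi)J}. \tag{3}$$
For $\lambda\in\mathbb C$, consider the system
$$Y'=\tfrac\lambda2\,[e(\theta_i)]\,Y. \tag{$S_i$}$$

**Lemma 2.** *If $Y$ solves $(S_{i-1})$, then $(I-\lambda d_i[e(\psi_i)])Y$ solves $(S_i)$.*

**Proof of Lemma 2.** Substitute in $(S_i)$ and compare the powers of $\lambda$ in the coefficient of $Y$. The terms in $\lambda$ agree by the derivative of the last equation in (1). The terms in $\lambda^2$ agree because $[e(\psi_i)][e(\theta_{i-1})]$ and $[e(\theta_i)][e(\psi_i)]$ both equal $e^{-\alpha_iJ}$. ∎

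Put
$$P_n(s,\lambda)=(I-\lambda d_n[e(\psi_n)])\cdots(I-\lambda d_1[e(\psi_1)]).$$
Fix $s_1\ge0$ and a real unit vector $w$. Define $\phi_n(s,\lambda)$ for $n\ge0$, and $\chi_0(s,\lambda)$, by
$$\phi_n'=\tfrac\lambda2([e(\theta_n)]-I)\phi_n,\quad \phi_n(0)=u_0,\qquad\quad \chi_0'=\tfrac\lambda2([e(\theta_0)]+I)\chi_0,\quad \chi_0(s_1)=w. \tag{4}$$
These functions are entire in $\lambda$, and $\phi_n=u_0$ for $s\le 0$. Moreover, $e^{\lambda s/2}\phi_n$ solves $(S_n)$, and $e^{-\lambda s/2}\chi_0$ solves $(S_0)$. Lemma 2 and the values at $s=0$ give the first identity below. The second one defines $\chi_n$:
$$P_n\phi_0=\phi_n\prod_{i\le n}(1-\lambda d_i),\qquad P_n\chi_0=\chi_n\prod_{i\le n}(1+\lambda d_i). \tag{5}$$

**Lemma 3.** *For $\operatorname{Re}\lambda\ge0$, $s\le s_1$ and $n\ge0$, we have $|\phi_n|\le1$ and $|\chi_n|\le1$. The entire function $a(\lambda)=\det(\phi_n,\chi_n)$ depends neither on $s$ nor on $n$.*

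**Proof of Lemma 3.** The symmetric matrices $[e(\theta)]-I$ and $[e(\theta)]+I$ are respectively nonpositive and nonnegative. So $|\phi_n|$ is nonincreasing in $s$, and $|\chi_0|$ is nondecreasing. Since $\|I-\lambda d_i[e(\psi_i)]\|=|1+\lambda d_i|$, we also have $|\chi_n|\le|\chi_0|$. The last claim holds because $(S_0)$ has trace zero and $\det P_n=\prod(1-\lambda^2d_i^2)$. ∎

For real $\lambda$, the function $\phi_n$ describes a vehicle. Let $R>0$, and let $\psi'=\sin(\theta_n-\psi)/R$ with $\psi(0)=0$. Substitution in (4) gives
$$\phi_n(s,1/R)=\exp\Bigl(-\frac1{2R}\int_0^s\bigl(1-\cos(\theta_n-\psi)\bigr)\Bigr)\,u(\psi(s)). \tag{6}$$

Finally, let $\mathcal T(s,t,\lambda)$ be the transition matrix of $(S_0)$ from $t$ to $s$. For $|\lambda|<1/\max_{i\le n}d_i$, put
$$U(s,t,\lambda)=\frac{P_n(s,\lambda)\,\mathcal T(s,t,\lambda)}{\prod\sqrt{1-\lambda^2d_i^2}},\qquad g=\frac{\lambda(s-t)}2-\sum_{i\le n}\operatorname{artanh}(\lambda d_i). \tag{7}$$
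The matrix $U$ is holomorphic in $\lambda$, has determinant $1$, and is unitary for imaginary $\lambda$. By (3) and (5),
$$U(-\lambda)=JU(\lambda)J^{-1},\qquad U\phi_0(t)=e^{g}\phi_n(s),\qquad U\chi_0(t)=e^{-g}\chi_n(s). \tag{8}$$
A matrix whose two columns have norm at most $1$ has norm at most $\sqrt2$, and so does its adjugate. Lemma 3 therefore gives
$$\|U\|\le\frac{2e^{|g|}}{|a(\lambda)|}\qquad(\operatorname{Re}\lambda\ge0,\ \ s,t\le s_1). \tag{9}$$
On the other hand, (1) gives
$$U=I+\tfrac\lambda2\,[\Gamma_n(s)-\Gamma_0(t)]+O(\lambda^2). \tag{10}$$

### 2.2 Deviation from the road

Define
$$L_n=2\sum_{i\le n}d_i,\qquad \rho_n=\Bigl(\sum_{i\le n}d_i^3\Bigr)^{1/3},\qquad D_n(s)=\Gamma_n(s)-\Gamma_0(s-L_n).$$
Thus $L_n$ is the length of the platoon. The vector $D_n$ measures both the lateral and the longitudinal deviation of the last marker. Every point of vehicle $n$ is within $2d_n\le2\rho_n$ of this marker.

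Consider also a single test vehicle whose target point, at distance $R$, follows the road. Its heading $\psi^R$ satisfies $\psi^R(0)=0$ and $(\psi^R)'=\sin\beta_R/R$, where $\beta_R=\theta_0-\psi^R$. The distance saved by its axle is
$$\Delta_R(s)=\int_0^s(1-\cos\beta_R).$$

**Theorem 1.** *For every road, all $d_1,\dots,d_n>0$, all $R\ge4\max d_i$ and all $s\ge0$,*
$$|D_n(s)|\le R+\frac{5\rho_n^3}{R^2}+3\Delta_R(s). \tag{11}$$
*In particular, if $\theta_0$ is $C^1$ with $K<\infty$, and takes its values in an interval of length $\omega<\pi$, then*
$$|D_n(s)|\le\Bigl(5+12K\tan\frac\omega2\Bigr)\bigl(d_1^3+\dots+d_n^3\bigr)^{1/3}. \tag{12}$$

**Proof of Theorem 1.** Choose $s_1=s$, $w=Ju(\psi^R(s))$, $t=s-L_n$ and $r=2/R$. By Lemma 3, the function $N=-\log|a|$ is nonnegative and superharmonic in the right half-plane. By (6),
$$N(r/2)=\frac{\Delta_R(s)}{2R}.$$
The choice of $t$ cancels the linear term of $g$. For $|\lambda|\le r$ we have $|\lambda d_i|\le1/2$, so the series of $\operatorname{artanh}$ gives $|g|\le\frac49r^3\rho_n^3$.

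Consider the half-disc $\{|\lambda|<r,\ \operatorname{Re}\lambda>0\}$. Seen from a real point $\xi\in(0,r)$, its harmonic measure has, at $re^{i\vartheta}$, the density
$$\Pi(\xi,\vartheta)=\frac{2r\xi(r^2-\xi^2)\cos\vartheta}{\pi\,|r^2e^{2i\vartheta}-\xi^2|^2},\qquad|\vartheta|<\frac\pi2 .$$
This is the difference of the Poisson kernels of the disc at $\xi$ and $-\xi$.

The function $h=\log\|U\|$ is continuous and subharmonic, and it vanishes on the imaginary axis. Hence $h(\xi)\le\int\Pi(\xi,\vartheta)h(re^{i\vartheta})\,d\vartheta$. By (10), $h(\xi)=\frac\xi2|D_n(s)|+O(\xi^2)$. Dividing by $\xi$ and letting $\xi\to0$, we obtain
$$|D_n(s)|\le\frac{2R}\pi\int_{-\pi/2}^{\pi/2}h(re^{i\vartheta})\cos\vartheta\,d\vartheta . \tag{13}$$

By (9), $h\le\log2+\frac49r^3\rho_n^3+N$. The function $a$ may vanish on the arc, but only the integral of $N$ is needed. Since $N\ge0$ is superharmonic,
$$N(r/2)\ge\int\Pi(r/2,\vartheta)N(re^{i\vartheta})\,d\vartheta\ge\frac{12}{25\pi}\int N(re^{i\vartheta})\cos\vartheta\,d\vartheta .$$
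Thus (13) becomes
$$|D_n(s)|\le\frac{4\log2}\pi R+\frac{128}{9\pi}\frac{\rho_n^3}{R^2}+\frac{25}{12}\Delta_R(s),$$
which implies (11).

Now let $\theta_0$ take its values in a closed interval of length $\omega<\pi$. This interval is invariant for the equation of $\psi^R$, so $|\beta_R|\le\omega$. Almost everywhere, $|\beta_R|'\le|\kappa_0|-|\sin\beta_R|/R$, and hence $\int_0^s|\sin\beta_R|\le RK$. Since $1-\cos\beta=|\sin\beta|\tan(|\beta|/2)$, we get $\Delta_R\le RK\tan(\omega/2)$. Taking $R=4\rho_n$ gives (12). ∎

### 2.3 The limiting track

From here on, the road is a maneuver, and we choose $s_1=\ell$, $w=Ju(\Theta)$ and $t=0$. Then $\chi_0=w$ for $s\ge\ell$, so Lemma 3 and (9) hold for all $s$.

The vector $Z=e^{-\theta_0J/2}\phi_0$ solves the Zakharov–Shabat system
$$Z_1'=\tfrac{\kappa_0}2Z_2,\qquad Z_2'=-\lambda Z_2-\tfrac{\kappa_0}2Z_1,\qquad Z(0)=(1,0)^T, \tag{14}$$
and $a(\lambda)=Z_1(\ell,\lambda)$. Thus $a$ depends on the road only, and $a(0)=\cos(\Theta/2)$.

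For $\operatorname{Re}\lambda\ge0$ we have $|Z|\le1$, so $\kappa_0Z_1$ is Lipschitz uniformly in $\lambda$. An integration by parts in the variation of constants formula gives $Z_2=O(1/|\lambda|)$. Hence $a\to1$ at infinity in this closed half-plane, and $a$ has finitely many zeros there. The zeros with $\operatorname{Re}\lambda>0$ are called the *eigenvalues of the road*.

Write $f^*(\lambda)=f(-\lambda)$. For the functions considered here, $f^*=\bar f$ on the imaginary axis. Define the entire function $b$ by $\chi_0(0,\lambda)=bu_0+aJu_0$. By (4), $|b|\le e^{\ell|\operatorname{Re}\lambda|}$, and $|\chi_0|=1$ on the imaginary axis. So $aa^*+bb^*=1$, which gives $u_0=b^*\chi_0(0)-aJ\chi_0^*(0)$. Applying $U$ to these two decompositions and using (8), we find
$$\chi_n=aJ\phi_n^*+b\,e^{2g}\phi_n,\qquad\qquad \phi_n=-aJ\chi_n^*+b^*e^{-2g}\chi_n . \tag{15}$$
Here $e^{2g}=e^{\lambda s}\prod\frac{1-\lambda d_i}{1+\lambda d_i}$, so (15) extends to an identity of meromorphic functions on $\mathbb C$.

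Let $W$ be the wedge defined by $W(x)=x\,e(0)$ for $x\le0$ and $W(x)=x\,e(\Theta)$ for $x\ge0$. Note that $|\Gamma_0-W|\le2\ell$.

**Theorem 2.** *Consider a maneuver, and a bounded sequence $(d_i)$ with $\rho_n\to\infty$.*

*(i) If $\cos(\Theta/2)\ne0$, the curves $X_n(x)=\rho_n^{-1}\Gamma_n(L_n+\rho_nx)$ converge uniformly on $\mathbb R$. The limit $X$ depends only on $\Theta$ modulo $2\pi$. It is smooth, has unit speed, and satisfies $X-W\to0$ at $\pm\infty$. Its curvature $k$ solves the Painlevé II equation*
$$2k''=xk-k^3. \tag{16}$$
*Consequently,*
$$\sup_s\operatorname{dist}\bigl(\Gamma_n(s),\Gamma_0(\mathbb R)\bigr)=\bigl(c(\Theta)+o(1)\bigr)\rho_n ,$$
*where $c(\Theta)=\sup_x\operatorname{dist}(X(x),W(\mathbb R))$ is finite, and is positive for $\Theta\notin\pi\mathbb Z$.*

*(ii) If $\cos(\Theta/2)=0$, then $\sup_s|D_n(s)|=O(\rho_n\log\rho_n)$.*

**Proof of Theorem 2.** We begin with (ii). Lemma 3 gives $|\phi_0|\ge|a|$, so $\Delta_R\le-2R\log|a(1/R)|$ by (6). The zero of $a$ at the origin has finite order. Hence $\Delta_R=O(R\log R)$, and it remains to apply (11) with $R=4\rho_n$.

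The proof of (i) has three steps.

*Step 1: local convergence.* Put $U_n(x,\zeta)=U(L_n+\rho_nx,0,\zeta/\rho_n)$. Since $\max d_i/\rho_n\to0$, the corresponding function $g$ converges locally uniformly to
$$G(x,\zeta)=\frac{x\zeta}2-\frac{\zeta^3}3 .$$
By (9), the symmetry in (8), and $a(0)\neq0$, the $U_n$ are uniformly bounded on each compact subset of $\mathbb R\times\mathbb C$ for large $n$. By Lemma 2, $\partial_xU_n=\frac\zeta2[X_n']U_n$, where $|X_n'|=1$. By (10), $[X_n]=2\partial_\zeta U_n(x,0)$.

Thus every subsequence of $(U_n,X_n)$ has a locally uniform limit point $(\mathcal U,X)$, and $X_n'\to X'$ weakly along the way. We obtain $|X'|\le1$ and
$$\partial_x\mathcal U=\tfrac\zeta2[X']\,\mathcal U,\qquad \mathcal U=I+\tfrac\zeta2[X]+O(\zeta^2),\qquad \mathcal U(-\zeta)=J\,\mathcal U(\zeta)J^{-1}. \tag{17}$$
The matrix $\mathcal U$ is entire in $\zeta$, is real for real $\zeta$, and has determinant $1$. Let $(u_0,w)$ be the matrix with these columns, and define $F$ by
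$$\mathcal U\,(u_0,w)=F\,e^{G\sigma}. \tag{18}$$
For $\operatorname{Re}\zeta\ge0$, the columns of $F$ are limits of $\phi_n$ and $\chi_n$. They have norm at most $1$, and $\det F=a(0)$. So $F$ and $F^{-1}$ are bounded on this half-plane.

Let $\tilde{\mathcal U}$ be another limit point, possibly for another road and other lengths, with the same $\Theta$ modulo $2\pi$. The vector $w$ is then the same up to a sign, which we absorb in the second column of $\tilde F$. The entire function $\tilde{\mathcal U}\mathcal U^{-1}=\tilde FF^{-1}$ is bounded on the right half-plane, and by symmetry on $\mathbb C$. By Liouville's theorem it equals its value $I$ at the origin. Hence the whole sequence converges, and $X$ depends only on $\Theta$ modulo $2\pi$.

*Step 2: the equation.* Fix $x$, and let $A=(\partial_\zeta\mathcal U)\mathcal U^{-1}$. We claim that $\mathcal U(\zeta')\mathcal U(\zeta)^{-1}$ is uniformly bounded for $|\zeta'-\zeta|\le(1+|\zeta|)^{-2}$. If both points lie in the closed right half-plane, this follows from (18), because $G(\zeta')-G(\zeta)$ is bounded. The left half-plane follows by symmetry. A segment which crosses the imaginary axis can be split there.

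Cauchy's estimate now gives $\|A\|\le C(1+|\zeta|)^2$, so $A$ is a polynomial of degree at most two. Its coefficients are real and have trace zero, and $A(-\zeta)=-JA(\zeta)J^{-1}$. Therefore
$$A=\tfrac12[X]+\zeta kJ-\zeta^2[T]$$
for some $k(x)\in\mathbb R$ and $T(x)\in\mathbb R^2$, which are locally Lipschitz by (17).

For real $\zeta\to+\infty$, Cauchy's estimate gives $\partial_\zeta F=O(1/\zeta)$. Hence, by (18),
$$A=\bigl(\tfrac x2-\zeta^2\bigr)F\sigma F^{-1}+O(1/\zeta). \tag{19}$$
On the other hand, $-\det A=|\frac12X-\zeta^2T|^2-\zeta^2k^2$. Comparing the terms in $\zeta^4$ and $\zeta^2$, we get
$$|T|=1,\qquad X\cdot T=x-k^2. \tag{20}$$

Let $f$ be the first column of $F$, and let $\hat f=f/|f|$. By (19), $[T]\hat f-\hat f\to0$ as $\zeta\to+\infty$. So $\hat f\cdot[y]\hat f\to y\cdot T$ for every $y\in\mathbb R^2$. By (17),
$$\partial_x\log|f|=\tfrac\zeta2\bigl(\hat f\cdot[X']\hat f-1\bigr),\qquad\text{while}\qquad |a(0)|\le|f|\le1 .$$
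Integrate over any bounded interval, divide by $\zeta$, and let $\zeta\to+\infty$. This gives $X'\cdot T=1$ almost everywhere, and hence $X'=T$.

Finally, (17) implies $\partial_xA=\frac12[T]+\frac\zeta2([T]A-A[T])$. By (3), the terms in $\zeta^2$ and $\zeta$ read
$$T'=kJT,\qquad 2k'=\det(X,T).$$
So $X$ is smooth, with curvature $k$. Differentiating once more gives $2k''=k\,X\cdot T$, which is (16) by (20).

*Step 3: the ends.* Fix $M\ge1$, and let $s=L_n+\rho_nx$ with $|x|\ge3M^2$. For large $n$, independently of $x$, the following bounds hold on the disc $|\lambda|\le M/\rho_n$:
$$|\lambda d_i|\le\tfrac12,\qquad|a|\ge\tfrac12|a(0)|,\qquad|b|\le2,\qquad\Bigl|\partial_\lambda g-\frac{\rho_nx}2\Bigr|\le\frac43M^2\rho_n<\frac{\rho_n|x|}2 .$$
Since $\operatorname{Re}g=0$ on the imaginary axis, $\operatorname{Re}g$ has the sign of $x$ on the right half of the disc.

If $x<0$, the first identity in (15) bounds $\phi_n^*$ on this half by $6/|a(0)|$. With Lemma 3, this bounds $\phi_n$ on the whole disc. If $x>0$, the second identity bounds $\chi_n$ in the same way. By (8) and (10), at $\lambda=0$,
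$$\partial_\lambda\phi_n=\frac{\rho_n}2[X_n(x)-xe(0)]u_0,\qquad \partial_\lambda\chi_n=\frac{\rho_n}2[X_n(x)-xe(\Theta)]w+\partial_\lambda\chi_0(0,0).$$
Cauchy's estimate yields $|X_n(x)-W(x)|\le C/M$ for $|x|\ge3M^2$ and large $n$, with $C$ independent of $M$. Together with Step 1, this proves the uniform convergence and $X-W\to0$.

The formula for the distance follows, since $|\Gamma_0-W|\le2\ell$. If $\Theta\notin\pi\mathbb Z$, the wedge has a corner. A smooth unit speed curve cannot pass from one ray to the other inside it, so $c(\Theta)>0$. ∎

### 2.4 Steering along the platoon

**Theorem 3.** *Consider a maneuver and identical vehicles, $d_i=d$, satisfying (H2).*

*(i) If the road has an eigenvalue $\lambda_0$, then for every $n\ge1$,*
$$\sup_s|v_n(s)|\ge\frac{\operatorname{Re}\lambda_0}{\sqrt{1+d^2(\operatorname{Im}\lambda_0)^2}} .$$

*(ii) If the road has no eigenvalue, then $\sup_s|v_n(s)|\to0$ as $n\to\infty$.*

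*(iii) If $a$ has no zero with $\operatorname{Re}\lambda\ge0$, the angle $\delta_n=\psi_n-\psi_{n+1}$ between consecutive vehicles satisfies $\sup_s|\delta_n(s)|=O(n^{-1/3})$.*

**Proof of Theorem 3.** By scaling, we may take $d=1$. By Lemma 1, $\delta_n=\alpha_n+\alpha_{n+1}$ lies in $(-\pi,\pi)$. At $\lambda=1$, the vector $\phi_n$ is a multiple of $u(\psi_{n+1})$, by (6). For $n\ge1$, the vector $\chi_n=\frac12(I-[e(\psi_n)])\chi_{n-1}$ is a multiple of $Ju(\psi_n)$. Therefore
$$|a(1)|=|\phi_n(s,1)|\,|\chi_n(s,1)|\cos\frac{\delta_n(s)}2 . \tag{21}$$
Moreover, $a(1)=|\phi_0(\ell,1)|\cos(\alpha_1(\ell)/2)\ne0$.

We will also use the following expansion, uniform for $\lambda=\xi+iy$ with $0\le\xi\le1/4$:
$$\log|e^{2g}|=s\xi-n\operatorname{artanh}\frac{2\xi}{1+\xi^2+y^2}=2n\xi\,m(y)+O(n\xi^3),\qquad m(y):=\frac s{2n}-\frac1{1+y^2}. \tag{22}$$

*(i)* Let $Y=e^{-\psi_nJ/2}e^{\lambda_0s/2}\phi_{n-1}(s,\lambda_0)$. This vector never vanishes, and tends to $0$ at $-\infty$. Since $a(\lambda_0)=0$, the vector $e^{\lambda_0s/2}\phi_0$ is a constant multiple of $e^{-\lambda_0s/2}w$ for $s\ge\ell$. As $\lambda_0\ne1$, (5) shows that $Y\to0$ at $+\infty$ too.

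We have $Y'=\frac12(\lambda_0[e(\alpha_n)]-\sin\alpha_n\,J)Y$. Hence $Q=|Y_1|^2-|Y_2|^2$ satisfies
$$\begin{aligned}Q'&=\operatorname{Re}\lambda_0\cos\alpha_n\,|Y|^2+2\sin\alpha_n\operatorname{Re}\bigl((1+i\operatorname{Im}\lambda_0)\bar Y_1Y_2\bigr)\\ &\ge\cos\alpha_n\Bigl(\operatorname{Re}\lambda_0-|v_n|\sqrt{1+(\operatorname{Im}\lambda_0)^2}\Bigr)|Y|^2 .\end{aligned}$$
Since $Q$ tends to $0$ at both ends, the factor in parentheses cannot be positive everywhere.

*(ii)* Take any sequences $n_j\to\infty$ and $s_j\ge0$. After extraction, $s_j/2n_j\to\tau\in[0,\infty]$. By Lemma 3, we may also assume that $\phi_{n_j}(s_j,\cdot)$ and $\chi_{n_j}(s_j,\cdot)$ converge weak-\* in $L^\infty(i\mathbb R)$. The limits are boundary values of holomorphic functions $\phi,\chi$ of norm at most $1$. By Poisson's formula, the convergence is pointwise in the open half-plane.

Let $y_0$ satisfy $\tau<1/(1+y_0^2)$. By (22), on a small right half-disc centred at $iy_0$, the functions $e^{2g}\phi_{n_j}$ are bounded by $1$ for large $j$, and tend to $0$ at interior points. By Cauchy's theorem and dominated convergence, their integrals over any subinterval of the diameter tend to $0$. So they tend weak-\* to $0$ there.

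The first identity in (15) therefore gives $\chi=aJ\bar\phi$ almost everywhere on $\{\tau<1/(1+y^2)\}$. The same argument for $e^{-2g}\chi_{n_j}$ gives $\phi=-aJ\bar\chi$ almost everywhere on $\{\tau>1/(1+y^2)\}$. In both cases $|\phi||\chi|\le|a|$. Hence
$$\log\bigl(|\phi(1)|\,|\chi(1)|\bigr)\le\int_{\mathbb R}\frac{\log|a(iy)|}{\pi(1+y^2)}\,dy=\log|a(1)| .$$
The equality is Poisson's formula. It applies because $\log|a|$ is harmonic in the open half-plane, tends to $0$ at infinity, and has only finitely many logarithmic singularities on the boundary. By (21), $\delta_{n_j}(s_j)\to0$. Since the sequences were arbitrary, $\delta_n\to0$ uniformly.

By (2), $\alpha_n'=(\kappa_{n-1}-\kappa_n)/2$ has $L^2$ norm at most $\sqrt E$. The functions $\delta_n'=\sin\alpha_n-\sin\alpha_{n+1}$ are thus uniformly equicontinuous, so they also tend to $0$ uniformly. Since $|\sin\alpha_n+\sin\alpha_{n+1}|\le|\delta_n|$, we conclude that $\sin\alpha_n\to0$ uniformly. Hence $v_n\to0$ uniformly.

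*(iii)* Let $q=\phi_n^T\chi_n/a$. This function is bounded and holomorphic in the right half-plane. The value $q(1)$ is real, and as in (21), $|q(1)|=|\tan(\delta_n/2)|$.

For $z\in\mathbb C^2$, the number $z^TJ\bar z$ is imaginary. So (15) gives, on the imaginary axis,
$$\operatorname{Re}q=\operatorname{Re}\Bigl(\frac ba\,e^{2g}\phi_n^T\phi_n\Bigr)=\operatorname{Re}\Bigl(\frac{b^*}a\,e^{-2g}\chi_n^T\chi_n\Bigr).$$
We insert these expressions in Poisson's formula
$$q(1)=\int_{i\mathbb R}\operatorname{Re}q\ \frac{d\lambda}{i\pi(1-\lambda^2)},$$
using the first where $m<0$ and the second where $m>0$. The measure is real, so the real part can be taken outside the integrals.

We then move each part of the contour to the curve $\xi(y)=\varepsilon\min(1,|m(y)|)^{1/2}$, where $\varepsilon>0$ is a small absolute constant. By (22), the chosen exponential has modulus at most $1$ between the two contours, and at most $e^{-n\xi^3}$ on the new one. The other factors are bounded uniformly in $n$ and $s$. Thus
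$$|q(1)|\le C\int e^{-n\xi^3}\Bigl(|d\xi|+\frac{dy}{1+y^2}\Bigr).$$
The function $\xi(y)$ has at most four intervals of monotonicity, so the first term is $O(n^{-1/3})$. For the second, put $y=\tan\vartheta$. Then $m=s/2n-\cos^2\vartheta$, and the set $\{\vartheta:\xi\le\eta\}$ has measure $O(\eta)$, uniformly in $s$ and $n$. The second term is therefore $O(n^{-1/3})$ as well. ∎

Two complements follow from the same arguments.

**Remark 1.** Theorem 1 extends to arbitrary initial headings, for $s\ge L_n$. Start (4) from
$$\phi_n(0)=u(\psi_n(0)),\qquad\phi_0(0)=H_1\cdots H_n\,\phi_n(0),\qquad H_i=\frac{I+\lambda d_i[e(\psi_i(0))]}{1+\lambda d_i}.$$
Then (5) holds. Since $\|H_i\|\le1$ for $\operatorname{Re}\lambda\ge0$, the bounds of Lemma 3 hold at nonnegative times. At $\lambda=1/R$, the matrix $H_i$ is the transition matrix of the first equation in (4) along a segment of heading $\psi_i(0)$ and length $2R\operatorname{artanh}(d_i/R)$.

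Hence (11) remains true if the test vehicle starts with heading $\psi_n(0)$, and runs along these segments, for $i=n,\dots,1$, before entering the road. The bound (12) remains true if $\omega$ and $K$ are the span and the total variation of this extended list of headings.

**Remark 2.** The constant $4$ in (H2) cannot be increased, even for one vehicle. Take a smooth $\alpha\ge0$ with compact support in $(0,\infty)$ and maximum $\pi/2$, and set $\kappa_0=\alpha'+\sin\alpha/d$. Then $\alpha_1=\alpha$, so the vehicle stops. The energy $E=\int(\alpha'^2+\sin^2\alpha/d^2)$ can be made arbitrarily close to $4/d$, by approximating $|\alpha'|=\sin\alpha/d$.

## 3 Examples

We illustrate the results for identical vehicles. The eigenvalue thresholds in the first two examples are classical (see [16]), and we include their short proofs.

**Maneuvers with $K\le\pi$.** These have no eigenvalue. Indeed, let $\vartheta=2\arctan|Z_2/Z_1|$. As long as $Z_1\neq0$, (14) gives
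$$\vartheta'\le|\kappa_0|-\operatorname{Re}\lambda\,\sin\vartheta$$
almost everywhere. For $\operatorname{Re}\lambda>0$, the angle $\vartheta$ thus cannot reach $\pi$, and $a(\lambda)\ne0$. If $K<\pi$, the same holds for $\operatorname{Re}\lambda=0$.

Since $E\le\kappa_{max}K$, hypothesis (H1) implies (H2) here. On such roads, the condition imposed in [1] on one vehicle is therefore enough for a balanced platoon of any length. All vehicles move forward, and their steering tends to zero.

For a right-angle bend with $\kappa_0\ge0$, (12) gives $|D_n|\le24\,d\,n^{1/3}$, whatever the shape and length of the bend. By Theorem 2, the order $n^{1/3}$ is attained.

**Maneuvers with $|\Theta|>\pi$.** By (6), $a(1/R)=|\phi_0(\ell,1/R)|\cos(\beta_R(\ell)/2)$. If $R\kappa_{max}<1$, then $|\beta_R|<\pi/2$. As $R\to\infty$, $\beta_R(\ell)\to\Theta$. So $|\beta_R(\ell)|=\pi$ for some $R$, and $1/R$ is an eigenvalue.

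In particular, consider a bend with $\kappa_0\ge0$ which satisfies (H2). The steering dies out along the platoon if and only if the bend turns by at most $\pi$.

**A gentle slalom.** Let $\kappa_*$ be the curvature of a maneuver of net turning greater than $\pi$, and let $a_*$ be its function $a$. Consider
$$\kappa_0(s)=2\varepsilon\,\kappa_*(\varepsilon s)\cos s .$$
The heading, the curvature and the energy of this road are all $O(\varepsilon)$. So (H1) and (H2) hold for small $\varepsilon$.

In (14), put $\lambda=i+\varepsilon\nu$ and $Z_2=e^{-is}\tilde Z_2$, and use $\varepsilon s$ as the variable. The coupling coefficients become $\pm\kappa_*\cos s\,e^{\mp is}$, which converge weakly to $\pm\kappa_*/2$. Hence $a(i+\varepsilon\nu)\to a_*(\nu)$ locally uniformly. By the previous example and Hurwitz's theorem, the road has an eigenvalue for all small $\varepsilon$. By Theorem 3, the steering never dies out.

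The linear model predicts the opposite. There, the Fourier transform of $\alpha_n$ is
$$\hat\kappa_0(y)\,\frac d{1+idy}\Bigl(\frac{1-idy}{1+idy}\Bigr)^{n-1}.$$
Van der Corput's lemma then gives $\alpha_n\to0$ uniformly, on every maneuver.

## 4 Conclusion

We have studied target point path following for balanced platoons of arbitrary length, with zero tracking errors. On roads of finite total curvature whose headings span less than $\pi$, the deviation of $n$ identical vehicles is at most of order $n^{1/3}$. This order is attained on every maneuver whose ends are not parallel. On maneuvers satisfying (H2), the eigenvalues of the road decide whether the steering of identical vehicles fades.

The proofs use the exact balance of each vehicle, and the bound (12) grows with the accumulated turning of the road. The effect of a small imbalance or of persistent tracking errors is left open, as is the optimal bound on roads with infinitely many bends.
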